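\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\bfseries Minimax Weighting of Training Data\\ in Adaptive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Krichevsky--Trofimov (KT) coder over $m=d+1$ letters can be primed with $\ell$ symbols from a source at divergence~$D$ by scaling their counts with a weight~$\xi$. Reznik expanded the redundancy of this code to within $O(1)$ and derived the weight $d/(2\ell D+d)$. We give an expansion with an explicit, vanishing remainder, valid at every weight and every mismatch. The optimal weight solves a digamma equation. The earlier rule is its small-mismatch limit, always exceeds it, and can lose a number of nats proportional to~$m$. We then compare the weighted code with all other codes. It is exactly a Bayes code for explicit joint laws of the two sources, at every $m$, $\ell$ and message length. For long messages under a bound on the mean mismatch it is minimax, after a standard boundary correction. This holds exactly when the training source has the Jeffreys law, and to within $13m^2/\ell$ nats for arbitrary training sources once the bound is at least $d/\ell$. Not knowing the best weight costs $\frac12\ln d+\ln\ln(\ell/d)$ nats, up to an absolute constant, and a finite mixture of weighted codes attains this price.
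\end{abstract}

\section{Introduction}

Most practical adaptive coders start from statistics gathered in advance. Context models in video compression are a familiar example~\cite{Marpe2003}, and so are packet compressors that remember earlier traffic~\cite{BF2019}. The stored statistics describe a source that resembles the one being encoded but differs from it. A designer therefore needs to know how strongly they should count, and whether some more elaborate use of them would compress better.

The two limiting cases are well understood. Without training, $n$ symbols of a memoryless $m$-ary source cost $\frac d2\ln n+O(1)$ nats of redundancy, $d=m-1$~\cite{KT1981}, and the minimax constant is known~\cite{CB1990,XB1997}. With $\ell$ training symbols from the same source the leading term becomes $\frac d2\ln(1+n/\ell)$; see~\cite{BG2026} for a recent detailed analysis of the binary case. For sources at Kullback--Leibler divergence~$D$, Reznik and Anisimov~\cite{RA2003} proposed keeping about $d/(2D)$ training symbols. Reznik~\cite{Reznik2026,Reznik2026b} instead keeps them all and multiplies their counts by $\xi\in[0,1]$, as in the power prior of Ibrahim and Chen~\cite{IC2000}. Theorem~1 of~\cite{Reznik2026} expands the redundancy of this weighted KT code as the effective length $\lambda=\xi\ell$ tends to infinity. Minimizing the leading terms gives the \emph{harmonic law}
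\begin{equation}\label{eq:harm}
\frac1{\lambda_h}=\frac1\ell+\frac{2D}{d}.
\end{equation}

That analysis leaves three things open. Its remainder is $O(1)$, the same order as the effect of changing the weight by a constant factor. At fixed $D>0$ the length $\lambda_h$ is bounded, so it lies outside the regime of the expansion. And the competitors are only the other weighted KT codes. Comparisons with general codes are available for a prescribed joint law of the two sources. Beirami and Fekri~\cite{BF2019} take Jeffreys marginals coupled through a hidden sample of length~$t$, and find the effective length $(1/\ell+2/t)^{-1}$ as $\ell,t\to\infty$. Wu et al.~\cite{Wu2021} analyze Bayes mixtures under a fixed joint prior.

This paper addresses all three. For long messages and a training source~$p$ of entropy $H(p)$, the effective length should solve
\begin{equation}\label{eq:law}
\psi\Bigl(\lambda+\frac m2\Bigr)-\sum_xp_x\,\psi\Bigl(\lambda p_x+\frac12\Bigr)
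=H(p)+D+\frac d{2\ell},
\end{equation}
where $\psi$ is the digamma function. More importantly, weighting is optimal among \emph{all} codes when the coupling of the sources is unknown and only its mean divergence is bounded (Theorem~\ref{thm:minimax}). The mismatch need not be small, and no Gaussian approximation of the pair of sources is made. The converse rests on joint laws under which the power prior is the exact posterior of the message source. Chen and Ibrahim~\cite{CI2006} established such a hierarchical representation exactly for normal linear models and asymptotically for others. Here it is exact for the multinomial model.

Section~\ref{sec:code} fixes notation. Section~\ref{sec:red} derives the expansion and the law~\eqref{eq:law}. Section~\ref{sec:minimax} proves optimality among all codes. Section~\ref{sec:impl} turns to the selection of the weight and determines the price of not knowing it. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:concl} concludes.

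\section{The Weighted KT Code}\label{sec:code}

Let $m\ge2$. The training sequence $x_T$ has $\ell\ge1$ symbols drawn i.i.d.\ from~$p$. Independently, the message $x_S$ has $n\ge1$ symbols drawn i.i.d.\ from~$q$. Their count vectors are $k$ and $N$, and $\hat p=k/\ell$. The mismatch is $D=D(p\|q)$, and all logarithms are natural. A distribution is \emph{interior} if it has no zero entry. Error terms involve
\[
S(p)=\sum_x1/p_x\in[m^2,\infty].
\]

A \emph{code} is any conditional distribution $Q(x_S\mid x_T)$. Its redundancy at the pair $(p,q)$ is $R_n(Q)=\E\ln[q^n(x_S)/Q(x_S\mid x_T)]$. The weighted KT code of~\cite{Reznik2026} runs the KT estimator from the initial counts $\xi k_x+\frac12$. With $B(\alpha)=\prod_x\Gamma(\alpha_x)/\Gamma(\sum_x\alpha_x)$, it assigns
\begin{equation}\label{eq:Q}
Q_\xi(x_S\mid x_T)=\frac{B(\xi k+N+\hf)}{B(\xi k+\hf)} .
\end{equation}
This is the mixture of memoryless sources under the Dirichlet law $\Dir(\xi k+\frac12)$. Throughout, $\lambda=\xi\ell$ and $R_n(\xi)=R_n(Q_\xi)$.

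Let $J(d\theta)=\prod_x\theta_x^{-1/2}\,d\theta_1\cdots d\theta_d$ on the simplex. Its normalization is the \emph{Jeffreys law} $\Dir(\frac12,\dots,\frac12)$. The uniform distribution on the alphabet is denoted by~$U$.

\section{Redundancy Analysis}\label{sec:red}

The analysis is organized around one function. For $t\ge0$ put
\begin{align}
A_p(t)&=\ln\int e^{-tD(p\|\theta)}J(d\theta)=tH(p)+\ln B(tp+\hf),\label{eq:A}\\
\mu_p(t)&=-A_p'(t)=\psi(t+\tfrac m2)-\sum_xp_x\psi(tp_x+\hf)-H(p).\notag
\end{align}
Under $\theta\sim\Dir(tp+\frac12)$, the divergence $D(p\|\theta)$ has mean $\mu_p(t)>0$ and variance $A_p''(t)>0$.

Write $f(a)=\ln\Gamma(a+\frac12)$ and $s(u)=(u/2)/\sinh(u/2)$. The function $s$ decreases from $1$ to $0$. The integral formula for $\psi'$ and the classical bound $\psi'(z)\ge 1/z+1/(2z^2)$ give, for $a>0$,
\begin{equation}\label{eq:f2}
f''(a)=\int_0^\infty e^{-au}s(u)\,du,\qquad
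0\le\frac1a-f''(a)\le\kappa(a):=\frac1{a(2a+1)^2}.
\end{equation}

\begin{lemma}\label{lem:A}
For every $p$ and $t>0$,
\begin{gather}
A_p''(t)\le\frac d{t(2t+d)},\qquad\text{and}\quad A_p''(t)\ge\frac d{8t^2}\ \text{ if }t\ge2d,\label{eq:A2}\\
\frac d{2t}-\frac{S(p)}{4t^2}\le\mu_p(t)\le\ln\Bigl(1+\frac d{2t}\Bigr),\label{eq:A1}\\
0\le\frac d2\ln\frac{2\pi}t-A_p(t)\le\frac{S(p)}{4t}.\label{eq:A0}
\end{gather}
\end{lemma}

\begin{proof}
By continuity we may take $p$ interior. We have $A_p''(t)=\sum_xp_x^2f''(tp_x)-f''(t+\frac d2)$. By~\eqref{eq:f2} and $s(u/p_x)\le s(u)\le1$,
\[
A_p''(t)=\int_0^\infty e^{-tu}\Bigl[\sum_xp_xs(u/p_x)-e^{-ud/2}s(u)\Bigr]du
\le\frac1t-\frac1{t+d/2}=\frac d{t(2t+d)}.
\]
In the other direction, \eqref{eq:f2} gives $A_p''(t)\ge\frac d{t(2t+d)}-\sum_xp_x^2\kappa(tp_x)$. Using $\kappa(a)\le1/(8a^2)$ and $m\le2d$, we get $t^2A_p''(t)\ge\frac25d-\frac14d\ge\frac18d$ for $t\ge2d$. Using instead $\kappa(a)\le1/(4a^3)$ and $d^2\le S(p)$, we get $A_p''(t)\ge d/(2t^2)-S(p)/(2t^3)$. By Stirling's formula, $\mu_p(t)$ and $A_p(t)-\frac d2\ln\frac{2\pi}t$ vanish at infinity. Integrating over $[t,\infty)$ once gives~\eqref{eq:A1}. Integrating $0\le d/(2t)-\mu_p(t)\le S(p)/(4t^2)$ then gives~\eqref{eq:A0}.
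\end{proof}

The next lemma controls the fluctuation of the counts. Let $g(a)=f(a)-a\ln a+a$. It is concave by~\eqref{eq:f2}, and increasing because $g'(\infty)=0$. Let $T(b,y)=g(b)+g'(b)(y-b)-g(y)$.

\begin{lemma}\label{lem:mom}
For $b>0$ and $z\ge0$,
\begin{equation}\label{eq:T}
0\le T(b,zb)\le\hf\min\{(z-1)^2,|z-1|\}.
\end{equation}
If $Y$ is a finite sum of independent variables with values in $[0,\rho]$, $\rho\le1$, and $Y$ has mean $b>0$ and variance $\sigma^2$, then
\begin{equation}\label{eq:mom}
\Bigl|\E f(Y)-f(b)-\frac{\sigma^2}{2b}\Bigr|\le\frac{3\rho}{2b}.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le-g''\le\kappa$, where $\kappa$ decreases and $\int_0^\infty a\kappa(a)\,da=\frac12$. Taylor's formula gives
\[
T(b,zb)\le b^2(z-1)^2\int_0^1(1-v)\,\kappa\bigl((1-v)b\bigr)\,dv\le\hf(z-1)^2 .
\]
For $z\ge1$, also $T(b,zb)\le(z-1)\,bg'(b)\le(z-1)\,b\int_b^\infty\kappa\le\frac12(z-1)$. This proves~\eqref{eq:T}.

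Since $\sigma^2\le\rho b$, it follows that $\E g(Y)-g(b)=-\E T(b,Y)$ lies in $[-\rho/(2b),0]$. With $w=Y/b-1$, the rest of the expression in~\eqref{eq:mom} is
\[
\delta=\E[Y\ln Y]-b\ln b-\frac{\sigma^2}{2b}
=b\,\E\bigl[(1+w)\ln(1+w)-w-\hf w^2\bigr].
\]
The last bracket equals $-\frac16w^3+\frac13w^4\int_0^1\bigl(\frac{1-v}{1+vw}\bigr)^3dv$, and the integral lies in $[0,1]$. By independence, $|\E(Y-b)^3|\le\rho^2b$ and $\E(Y-b)^4\le3\rho^2b^2+\rho^3b$. Hence $\delta\ge-\rho/(6b)$ always, and $\delta\le3\rho/(2b)$ if $b\ge\rho$. If $b<\rho$, then $\ln(1+w)\le w$ gives $\delta\le\sigma^2/(2b)\le\rho/2\le\rho/(2b)$.
\end{proof}

The training data enter the redundancy through
\begin{equation}\label{eq:Phi}
\Phi_\xi(p)=\lambda H(p)+\E\ln B(\xi k+\hf).
\end{equation}
As in~\cite{Reznik2026}, let $\gamma=\lambda/(\lambda+n)$, $M=\gamma p+(1-\gamma)q$, and $\JS_\gamma=H(M)-\gamma H(p)-(1-\gamma)H(q)$. Finally, put
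\[
V=\sum_x\frac{\xi\lambda p_x(1-p_x)+nq_x(1-q_x)}{\lambda p_x+nq_x}.
\]

\begin{theorem}\label{thm:exp}
For all $m,\ell,n$, all $\xi\in[0,1]$, every $p$, and every interior $q$,
\begin{equation}\label{eq:exp}
R_n(\xi)=\Phi_\xi(p)-A_M(\lambda+n)+(\lambda+n)\JS_\gamma-\frac V2+r,
\qquad|r|\le\frac32\sum_x\frac1{\lambda p_x+nq_x}.
\end{equation}
Moreover,
\begin{equation}\label{eq:PhiA}
\Bigl|\Phi_\xi(p)-A_p(\lambda)-\frac{\xi d}2\Bigr|\le\frac{3S(p)}{2\ell}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Y=\xi k+N$. By~\eqref{eq:Q},
\[
R_n(\xi)=\Phi_\xi(p)-\lambda H(p)-nH(q)-\E\ln B(Y+\hf).
\]
The coordinates of $Y$ sum to $\lambda+n$. The mean and the variance of $Y_x$ are the denominator and the numerator of the $x$th term of~$V$. Applying~\eqref{eq:mom} with $\rho=1$ to each coordinate gives
\[
\E\ln B(Y+\hf)=\ln B\bigl((\lambda+n)M+\hf\bigr)+\frac V2-r,
\]
with $r$ as stated. Now~\eqref{eq:A} yields~\eqref{eq:exp}.

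Similarly, $\Phi_\xi(p)-A_p(\lambda)=\sum_xe_x$ with $e_x=\E f(\xi k_x)-f(\lambda p_x)$. This vanishes if $\xi=0$. Otherwise Jensen's inequality, and~\eqref{eq:mom} with $\rho=\xi$, give
\begin{equation}\label{eq:ex}
e_x\ge0,\qquad\Bigl|e_x-\frac{\xi(1-p_x)}2\Bigr|\le\frac3{2\ell p_x}.
\end{equation}
Summing over $x$ proves~\eqref{eq:PhiA}.
\end{proof}

Three corollaries follow. The first treats the regime of~\cite{Reznik2026}, the second allows a bounded effective length, and the third optimizes the weight.

\begin{corollary}[Large effective length]\label{cor:large}
For interior $p,q$, every $\xi>0$, and every $n$,
\[
\Bigl|R_n(\xi)-\frac d2\ln\frac{\lambda+n}\lambda-(\lambda+n)\JS_\gamma-\frac{\xi d-V}2\Bigr|\le\frac{4S(p)}\lambda .
\]
\end{corollary}

\begin{proof}
Insert~\eqref{eq:PhiA} and~\eqref{eq:A0} into~\eqref{eq:exp}, and use $S(M)/(\lambda+n)\le S(p)/\lambda$.
\end{proof}

At $p=q$ the term $(\xi d-V)/2$ equals $-(1-\xi)dn/(2(\lambda+n))$, the third term in Theorem~1 of~\cite{Reznik2026}. The corollary thus evaluates the unspecified $O(1)$ of that theorem and improves its $O(\lambda^{-1/2})$ to $O(\lambda^{-1})$.

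\begin{corollary}[Long messages]\label{cor:long}
Let $F(\xi)=\lambda D+\Phi_\xi(p)$. For every $\xi\in[0,1]$, every $p$, and every interior $q$,
\begin{equation}\label{eq:long}
\Bigl|R_n(\xi)-\frac d2\ln\frac n{2\pi e}-F(\xi)\Bigr|\le\frac{2(1+\lambda)^2S(q)}n .
\end{equation}
\end{corollary}

\begin{proof}
Put $\eta=S(q)/n$. We have $(\lambda+n)\JS_\gamma=\lambda D-(\lambda+n)D(M\|q)$. Bounding divergence by chi-square gives $D(M\|q)\le\gamma^2S(q)$, so the subtracted term is at most $\lambda^2\eta$. Next,
\[
|V-d|=\Bigl|\sum_x\frac{\lambda p_x[\xi(1-p_x)-(1-q_x)]}{\lambda p_x+nq_x}\Bigr|\le\lambda\eta .
\]
By~\eqref{eq:A0}, $-A_M(\lambda+n)$ is within $(\frac\lambda2+\frac14)\eta$ of $\frac d2\ln\frac n{2\pi}$. Finally $|r|\le\frac32\eta$.
\end{proof}

The limit in~\eqref{eq:long} is the Clarke--Barron formula~\cite{CB1990} averaged over~$x_T$. The explicit error will be needed in Section~\ref{sec:minimax}.

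\begin{corollary}[Optimal weight]\label{cor:weight}
Let $p$ be interior, let $D'=D+d/(2\ell)$, and let $\lambda^\circ$ minimize $tD'+A_p(t)$ over $t\ge0$. Then $\lambda^\circ=0$ if $D'\ge\psi(\frac m2)-\psi(\frac12)-H(p)$, and otherwise $\lambda^\circ$ is the unique positive root of~\eqref{eq:law}. It satisfies
\begin{equation}\label{eq:cap}
\lambda^\circ\le\frac d{2(e^{D'}-1)}<\lambda_h\le\ell,
\qquad F(\lambda^\circ/\ell)\le\min_{0\le\xi\le1}F(\xi)+\frac{3S(p)}\ell .
\end{equation}
For fixed $p$, $\lambda^\circ/\lambda_h\to1$ as $D'\to0$.
\end{corollary}

\begin{proof}
The derivative of the objective is $D'-\mu_p(t)$, and $\mu_p$ decreases strictly to zero. This characterizes $\lambda^\circ$. The upper bound in~\eqref{eq:A1} and $\lambda_h=d/(2D')$ give the first part of~\eqref{eq:cap}. Two applications of~\eqref{eq:PhiA} give the second. If $D'\to0$, then $\lambda^\circ\to\infty$, and $\lambda^\circ D'\to d/2$ by~\eqref{eq:A1}.
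\end{proof}

The corollary changes two design conclusions.

\emph{A smaller cap.} The effective length never exceeds $d/(2(e^D-1))$, which is below the cap $d/(2D)$ implied by~\eqref{eq:harm}.

\emph{A cutoff.} The harmonic weight is positive at every finite mismatch. The weight $\lambda^\circ/\ell$ reaches zero at a finite one, beyond which the coder should start untrained.

\section{Minimax Analysis}\label{sec:minimax}

A trained coder is usually designed for many messages, whose mismatch is known only on average. Call a probability law $\nu$ on pairs $(p,q)$ a \emph{population}, and write $\bar D(\nu)=\int D(p\|q)\,d\nu$. Define
\[
R_n^*(\bar D)=\inf_Q\ \sup_{\nu:\ \bar D(\nu)\le\bar D}\ \int R_n(Q)\,d\nu,
\]
where $Q$ ranges over all codes. Define $R_n^J(\bar D)$ in the same way, with the supremum restricted to populations under which $p$ has the Jeffreys law. This is the training marginal of~\cite{BF2019}, with the coupling now chosen adversarially.

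Lower bounds require populations whose best code is known. Let $W\in(0,\infty)^m$ be a random vector with law $\omega$ and finite $\ell$th moments, and put $Z=\sum_xW_xq_x^\xi$. Define a population by
\begin{equation}\label{eq:pop}
(q,W)\sim\text{const}\cdot Z^\ell\,J(dq)\,\omega(dW),
\qquad p_x=\frac{W_xq_x^\xi}Z .
\end{equation}

\begin{theorem}[Exact Bayes property]\label{thm:bayes}
Let $\xi\in[0,1]$, and let $\nu$ be given by~\eqref{eq:pop}. Then the conditional law of $q$ given $x_T$ is $\Dir(\xi k+\frac12)$. For every $n$, every code $Q$, and every $c>0$,
\begin{gather}
\int\bigl[R_n(Q)-R_n(\xi)\bigr]d\nu=\E\,D\bigl(Q_\xi(\cdot\mid x_T)\,\big\|\,Q(\cdot\mid x_T)\bigr)\ge0,\label{eq:bayes}\\
\nu\bigl\{R_n(Q)\le R_n(\xi)-c\bigr\}\le e^{-c}.\label{eq:most}
\end{gather}
If $\xi>0$, then $\bar D(\nu)\le d/(2\lambda)$.
\end{theorem}

\begin{proof}
Given $(q,W)$, the sequence $x_T$ has probability $Z^{-\ell}\prod_xW_x^{k_x}q_x^{\xi k_x}$. The factor $Z^{-\ell}$ cancels the tilt in~\eqref{eq:pop}. The joint law of $(q,W,x_T)$ is therefore proportional to
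\[
\Bigl[\prod_xq_x^{\xi k_x}J(dq)\Bigr]\Bigl[\prod_xW_x^{k_x}\,\omega(dW)\Bigr].
\]
This proves the first claim. Hence $Q_\xi$ is the conditional law of $x_S$ given $x_T$, which is~\eqref{eq:bayes}. By Jensen's inequality, $\int e^{R_n(\xi)-R_n(Q)}d\nu\le\E[Q/Q_\xi]=1$, and Markov's inequality gives~\eqref{eq:most}. This last step is the usual argument for ``most sources''~\cite{MF1995}. Finally $\E[\hat p\mid p,q]=p$, so convexity and~\eqref{eq:A1} give $\bar D(\nu)\le\E D(\hat p\|q)=\E\mu_{\hat p}(\lambda)\le d/(2\lambda)$.
\end{proof}

In particular, no code is at least as good as $Q_\xi$ on all pairs and strictly better on one. Two choices of $W$ will be least favorable. The first spreads the training source over the simplex, and the second concentrates it near any prescribed point.

\begin{lemma}\label{lem:pop}
There are families of populations $\nu_\xi$ of the form~\eqref{eq:pop}, with $\bar D(\nu_\xi)$ continuous in $\xi$, of each of the following kinds.
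\begin{itemize}
\item[(a)] For $0\le\xi\le1$, the source $p$ has the Jeffreys law under $\nu_\xi$. Also $\bar D(\nu_1)=0$.
\item[(b)] For a given interior $p^0$ and $0\le\xi\le\frac12$, $\int D(p\|p^0)\,d\nu_\xi\le2m/\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The logarithm of a gamma variable is self-decomposable~\cite{SS1977}; see also~\cite{McK1982}. That is, if $G$ is a gamma variable and $0<\xi<1$, there is a positive variable $W_1$, independent of $G$, such that $W_1G^\xi$ has the law of~$G$. The same holds at $\xi=0$ with $W_1$ a copy of $G$, and at $\xi=1$ with $W_1=1$. The identity also shows that $W_1$ has all positive moments.

Take shape $\frac12$ and independent copies $(G_x,W_x)$ of this pair, and put $G'_x=W_xG_x^\xi$. Set $q=G/\sum_xG_x$ and $p=G'/\sum_xG'_x$. Each has the Jeffreys law and is independent of its own normalizing sum. Now tilt the joint law by
\[
\Bigl(\sum_xG'_x\Bigr)^\ell=\Bigl(\sum_xG_x\Bigr)^\lambda Z^\ell .
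\]
The left side shows that the law of $p$ is unchanged. The right side shows that $(q,W)$ acquires the law~\eqref{eq:pop}, because $\sum_xG_x$ is independent of $(q,W)$. By Theorem~\ref{thm:bayes},
\[
\bar D(\nu_\xi)=-\E H(p)-\E\sum_x\hat p_x\ln q_x=\E\bigl[\mu_{\hat p}(\lambda)+H(\hat p)-H(p)\bigr].
\]
The law of $(p,\hat p)$ does not depend on $\xi$, so this is continuous. At $\xi=1$ we have $p=q$.

(b) Take the constants $W_x=(p^0_x)^{1-\xi}$. Continuity follows by dominated convergence, since $D(p\|q)\le-\sum_x\ln q_x$, which is $J$-integrable. The definition of $p$ gives
\begin{equation}\label{eq:Z}
-\ln Z=(1-\xi)D(p\|p^0)+\xi D(p\|q).
\end{equation}
At $\xi=0$ we have $p=p^0$. For $0<\xi\le\frac12$ it suffices to show that $\E[-\ell\ln Z]\le m$.

Let $z\in(0,\infty)^m$ have density proportional to $e^{-\Omega(z)}$, where, with $q_x=z_x^2/|z|^2$,
\[
\Omega(z)=|z|^2-\ell\ln\sum_xW_xz_x^{2\xi}=\bigl(|z|^2-\lambda\ln|z|^2\bigr)-\ell\ln Z .
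\]
Under the density proportional to $e^{-|z|^2}$, the vector $q$ has the Jeffreys law and is independent of~$|z|$. Under $e^{-\Omega}$ it therefore has the law~\eqref{eq:pop}. The first expression for $\Omega$ is convex because $2\xi\le1$. Both parts of the second are minimized at $z^0=\sqrt{\lambda p^0}$, where $Z=1$. Hence $\Omega_0:=\Omega-\Omega(z^0)\ge-\ell\ln Z\ge0$.

It remains to use a standard property of log-concave densities. For $\beta>1$, convexity gives $\beta\,\Omega_0(z^0+(z-z^0)/\beta)\le\Omega_0(z)$. A change of variables then gives $\int e^{-\beta\Omega_0}\ge\beta^{-m}\int e^{-\Omega_0}$. The right derivative at $\beta=1$ yields $\E\Omega_0\le m$.
\end{proof}

For arbitrary training sources we also need to identify the worst one.

\begin{lemma}\label{lem:worst}
For $0\le\xi\le\frac12$ and every $p$,
\[
-\frac{3m^2}\ell-4mD(p\|U)\le\Phi_\xi(p)-A_U(\lambda)-\frac{\xi d}2\le\frac{3m^2}{2\ell}.
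\]
\end{lemma}

\begin{proof}
The middle expression vanishes at $\xi=0$, so let $\xi>0$. Up to a constant, $\Phi_\xi(p)=\sum_x\varphi(p_x)$, where $\varphi(t)=-\lambda t\ln t+\E f(\xi\,\mathrm{Bin}(\ell,t))$. We show that $\varphi$ is concave. This is clear for $\ell=1$. Since $s(u)=s(u/2)/\cosh(u/4)\le s(u/2)^2\le s(\xi u)^2$, formula~\eqref{eq:f2} gives, for $j\ge1$,
\[
f(\xi j+\xi)-2f(\xi j)+f(\xi j-\xi)=\xi^2\int_0^\infty e^{-\xi ju}\frac{s(u)}{s(\xi u)^2}\,du\le\frac\xi j .
\]
For $\ell\ge2$, differentiate the binomial expectation twice. With $k'\sim\mathrm{Bin}(\ell-2,t)$,
\[
\varphi''(t)\le-\frac\lambda t+\ell(\ell-1)\,\E\frac\xi{k'+1}=-\frac\lambda t(1-t)^{\ell-1}\le0 .
\]
Thus $\Phi_\xi(p)\le\Phi_\xi(U)$, and~\eqref{eq:PhiA} at $U$ gives the upper bound.

For the lower bound put $z_x=mp_x$ and $h(z)=z\ln z-z+1$, so that $\sum_xh(z_x)=mD(p\|U)$. Because $h''(z)=1/z$,
\[
h(z)\ge\frac{(z-1)^2}{2\max(1,z)}\ge\frac14\min\{(z-1)^2,|z-1|\}.
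\]
The difference $A_p(\lambda)-\sum_xg(\lambda p_x)$ does not depend on $p$. So, by~\eqref{eq:T},
\[
A_U(\lambda)-A_p(\lambda)=\sum_xT(\lambda/m,\lambda p_x)\le2mD(p\|U).
\]
Next use~\eqref{eq:ex}. The quantity $e_x-\xi(1-p_x)/2$ is at least $-3m/\ell$ if $z_x\ge\frac12$, and at least $-\frac14$ otherwise. Since $h\ge\frac18$ on $[0,\frac12]$, at most $8mD(p\|U)$ letters are of the second kind. Hence $\Phi_\xi(p)-A_p(\lambda)\ge\xi d/2-3m^2/\ell-2mD(p\|U)$. Combining the two estimates completes the proof.
\end{proof}

The main result can now be stated. Let $Q'(x_S)=B(N+\frac14)/B(\frac14,\dots,\frac14)$, and for $n\ge3$ let
\[
\tilde Q_\xi=\Bigl(1-\frac1{\ln n}\Bigr)Q_\xi+\frac1{\ln n}\,Q' .
\]
The second component protects message sources near the boundary of the simplex. Such a correction is needed already without training data, and the idea is due to Xie and Barron~\cite{XB1997}.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
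Let $m\ge2$ and $\ell\ge1$.
\begin{itemize}
\item[(a)] For every $\bar D\ge0$, with $\E_J$ the average over $p$ under the Jeffreys law,
\[
R_n^J(\bar D)=\frac d2\ln\frac n{2\pi e}+\min_{0\le\xi\le1}\bigl\{\xi\ell\bar D+\E_J\Phi_\xi(p)\bigr\}+o(1).
\]
\item[(b)] For every $\bar D\ge d/\ell$,
\[
-\frac{11m^2}\ell-o(1)\le R_n^*(\bar D)-\frac d2\ln\frac n{2\pi e}
-\min_{\lambda\ge0}\Bigl\{\lambda\Bigl(\bar D+\frac d{2\ell}\Bigr)+A_U(\lambda)\Bigr\}\le\frac{2m^2}\ell+o(1).
\]
\end{itemize}
In each part the upper bound is achieved by $\tilde Q_\xi$ at the minimizing weight. The $o(1)$ terms vanish as $n\to\infty$, uniformly in $\ell$ if $m$ and $\bar D>0$ are fixed.
\end{theorem}

\begin{proof}
Let $\Lambda=d/(2\bar D)$ if $\bar D>0$, and $\Lambda=\ell$ otherwise. Every weight used below will satisfy $\lambda\le\Lambda$. Constants $C$ and rates of convergence depend only on $m$ and~$\Lambda$.

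For $\lambda\le\Lambda$, the entries of $\xi k+\frac12$ lie in a fixed compact subset of $(0,\infty)$. So $|\Phi_\xi|\le C$, and $\Dir(\xi k+\frac12)$ has density at most $C$ with respect to~$J$. In particular $Q_\xi\le CQ_0$. By Stirling's formula, $-\ln Q_0$ is within $C$ of $nH(N/n)+\frac d2\ln n$. Also $0\le nH(q)-n\E H(N/n)\le d$, by the chi-square bound. Thus, for all pairs,
\begin{equation}\label{eq:KT}
R_n(0)\le\tfrac d2\ln n+C,\qquad R_n(\xi)\ge\tfrac d2\ln n-C .
\end{equation}
Let $\mathcal B_n=\{q:\min_xq_x<n^{-1/2}\}$. Outside $\mathcal B_n$ the error in~\eqref{eq:long} is at most $Cn^{-1/2}$.

\emph{Achievability.} Stirling's formula gives $Q'/Q_0\ge C^{-1}\prod_x(n/(N_x+1))^{1/4}$. For $q\in\mathcal B_n$, Jensen's inequality and~\eqref{eq:KT} yield
\[
R_n(Q')\le R_n(0)+C+\frac14\sum_x\ln\Bigl(q_x+\frac1n\Bigr)\le\Bigl(\frac d2-\frac18\Bigr)\ln n+C .
\]
The saving of $\frac18\ln n$ outweighs the cost $\ln\ln n$ of using the second component of $\tilde Q_\xi$. Outside $\mathcal B_n$ the first component costs $o(1)$. Consequently, uniformly over all pairs,
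\begin{equation}\label{eq:ach}
R_n(\tilde Q_\xi)\le\frac d2\ln\frac n{2\pi e}+\lambda D(p\|q)+\Phi_\xi(p)+o(1).
\end{equation}

In (a), write $\Phi_\xi(p)=\E A_{\hat p}(\lambda)+\lambda\,(H(p)-\E H(\hat p))$. Its derivative in $\lambda$ exceeds $-d/(2\lambda)$ by~\eqref{eq:A1}, so the minimizer has $\lambda\le\Lambda$. Averaging~\eqref{eq:ach} over any allowed population proves the upper bound. In (b), the minimizer has $\lambda\le d/(2\bar D)\le\ell/2$, again by~\eqref{eq:A1}. Apply the upper bound of Lemma~\ref{lem:worst} in~\eqref{eq:ach}, and average.

\emph{Converse.} For (a) use the family of Lemma~\ref{lem:pop}(a). For (b) use that of Lemma~\ref{lem:pop}(b) with $p^0=U$. At the right endpoint of the family the mean divergence is at most $\bar D$: it is zero in (a), and at most $d/\ell$ in (b) by Theorem~\ref{thm:bayes}. If $\bar D(\nu_0)\le\bar D$, choose $\xi=0$. Otherwise choose, by continuity, a $\xi$ with $\bar D(\nu_\xi)=\bar D$. In either case $\nu_\xi$ is allowed and $\lambda\bar D(\nu_\xi)=\lambda\bar D$. Theorem~\ref{thm:bayes} also gives $\lambda\le\Lambda$.

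Under $\nu_\xi$ the law of $q$ is a mixture of the laws $\Dir(\xi k+\frac12)$, so it has density at most $C$ with respect to~$J$. Moreover $|F(\xi)|\le C-\Lambda\sum_x\ln q_x$, which is $J$-integrable. Hence $\int_{\mathcal B_n}(1+|F(\xi)|)\,d\nu_\xi=o(1)$. Use~\eqref{eq:bayes}, then~\eqref{eq:long} outside $\mathcal B_n$ and~\eqref{eq:KT} inside it. For every code $Q$,
\[
\int R_n(Q)\,d\nu_\xi\ge\int R_n(\xi)\,d\nu_\xi
\ge\frac d2\ln\frac n{2\pi e}+\lambda\bar D+\int\Phi_\xi(p)\,d\nu_\xi-o(1).
\]
In (a) the last integral is $\E_J\Phi_\xi(p)$. In (b) Lemmas~\ref{lem:pop} and~\ref{lem:worst} bound it below by $A_U(\lambda)+\lambda d/(2\ell)-3m^2/\ell-8m^2/\ell$. Replacing the chosen weight by the minimizing one can only lower these bounds.
\end{proof}

Two consequences deserve mention.

\emph{Guarantees for individual pairs.} Suppose a code satisfies $R_n(Q)\le\phi(D(p\|q))$ for all pairs, with $\phi$ concave and nondecreasing. Then $\phi(\bar D)\ge R_n^*(\bar D)$ by Jensen's inequality. By~\eqref{eq:ach} and Lemma~\ref{lem:worst}, the corrected weighted code has an affine guarantee that meets this limit at any chosen $\bar D\ge d/\ell$, to within $13m^2/\ell+o(1)$.

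\emph{Status of the harmonic law.} Let $\lambda_h$ be given by~\eqref{eq:harm} at $\bar D$, and let $\lambda^\circ$ be the minimizer in (b). By~\eqref{eq:A0}, the main term in (b) lies between $\frac d2\ln(n/\lambda_h)-m^2/(4\lambda^\circ)$ and $\frac d2\ln(n/\lambda_h)$. The latter is the redundancy obtained in~\cite{Reznik2026}. It is therefore the limit for all codes when $m$ is fixed and $d/\ell\le\bar D\to0$. Section~\ref{sec:num} shows that at fixed mismatch it is too large by an amount proportional to~$m$.

\section{Implementations}\label{sec:impl}

A coder may know the mean mismatch at design time, or it may know nothing about it. We treat the two cases in turn.

\subsection{Offline: One Scalar Equation}

The minimax weight of Theorem~\ref{thm:minimax}(b) depends only on $m$, $\ell$ and $\bar D$. It is found from
\[
\psi\Bigl(\lambda+\frac m2\Bigr)-\psi\Bigl(\frac\lambda m+\frac12\Bigr)=\ln m+\bar D+\frac d{2\ell},
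\]
with $\lambda=0$ if there is no positive root. The left side is decreasing and~\eqref{eq:cap} brackets the root, so bisection suffices. The same method solves~\eqref{eq:law} for a particular training source. Formally, \eqref{eq:law} is a close relative of the likelihood equation for the precision of a Dirichlet law~\cite{Minka2000}.

\subsection{Mixture: the Price of an Unknown Weight}

Following Ryabko's twice-universal principle~\cite{Ryabko1984}, Reznik~\cite{Reznik2026} mixes the codes with weights $2^{-j}$. The stated overhead is a grid cost proportional to $d$, plus $\ln\ln\ell+O(1)$. The least overhead that any code can have is
\[
\Delta_n=\inf_Q\sup_{p,q}\Bigl[R_n(Q)-\min_{0\le\xi\le1}R_n(\xi)\Bigr].
\]
To approach it we space the weights evenly in the metric given by the bound~\eqref{eq:A2} on the Fisher information, as is customary in two-part coding. Put
\[
\tau(t)=\sqrt{2d}\,\arsinh\sqrt{2t/d},\qquad K=\lceil\tau(\ell)\rceil .
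\]
Let $\lambda_j=\tau^{-1}(j)$ for $0\le j<K$ and $\lambda_K=\ell$. Let $Q_{\rm mix}$ be the uniform mixture of the $K+1$ codes $Q_{\lambda_j/\ell}$.

\begin{theorem}[Price of adaptation]\label{thm:mix}
For every training sequence and every message,
\begin{equation}\label{eq:mix}
-\ln Q_{\rm mix}\le\min_{0\le\xi\le1}(-\ln Q_\xi)+\ln(K+1)+\hf .
\end{equation}
There is an absolute constant $C_0$ such that, for all $m\ge2$ and $\ell\ge4d$, and all sufficiently large $n$ (depending on $m$ and $\ell$),
\begin{equation}\label{eq:price}
\bigl|\Delta_n-\hf\ln d-\ln\ln(\ell/d)\bigr|\le C_0 .
\end{equation}
The code $Q_{\rm mix}$ achieves the upper bound at every $n$.
\end{theorem}

\begin{proof}
Let $L(t)=\ln B(t\hat p+\frac12)-\ln B(t\hat p+N+\frac12)$ be the code length at effective length~$t$. Since $\ln B$ is convex, \eqref{eq:A2} gives $L''\le A_{\hat p}''\le(\tau')^2$. Let $t^*$ minimize $L$ on $[0,\ell]$. If $t^*$ is an endpoint, it is on the grid. Otherwise $L'(t^*)=0$; let $\lambda_j$ be the largest grid point not exceeding $t^*$. Concavity of $\tau$ gives $(t-\lambda_j)\tau'(t)\le\tau(t)-j$, so
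\[
L(\lambda_j)-L(t^*)=\int_{\lambda_j}^{t^*}(t-\lambda_j)L''(t)\,dt
\le\int_{\lambda_j}^{t^*}(\tau(t)-j)\,\tau'(t)\,dt\le\hf .
\]
This proves~\eqref{eq:mix}. For $\ell\ge4d$, $K+1$ is at most an absolute constant times $\sqrt d\,\ln(\ell/d)$. Taking expectations gives the upper bound in~\eqref{eq:price}.

For the lower bound take all the points $t_j=2d\,e^{j/\sqrt d}$, $j=0,1,\dots$, that do not exceed~$\ell$. Their number $K'$ is at least $\sqrt d\,\ln(\ell/(2d))\ge\frac12\sqrt d\,\ln(\ell/d)$. Draw $j$ uniformly, and draw $(p,q)$ from the population of Lemma~\ref{lem:pop}(a) with $\xi=t_j/\ell$. All these populations have the same training marginal, so $j$ is independent of~$x_T$. Averaging~\eqref{eq:bayes} over $j$ and minimizing over $Q$ gives $\Delta_n\ge I(j;x_S\mid x_T)$. An infinite message determines $q$ almost surely. Therefore
\[
\liminf_{n\to\infty}\Delta_n\ge I(j;q\mid x_T)=\ln K'-H(j\mid q,x_T).
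\]

We bound the last entropy by Hellinger affinities, in the manner of~\cite{HO1997}. Fix $x_T$. Given $j$, the source $q$ has density $\pi_j=\exp[-t_jD(\hat p\|q)-A_{\hat p}(t_j)]$ with respect to~$J$. By~\eqref{eq:A2}, $A_{\hat p}(t)+\frac d8\ln t$ is convex for $t\ge2d$. Hence
\begin{align*}
\int\sqrt{\pi_i\pi_j}\,dJ
&=\exp\Bigl[A_{\hat p}\Bigl(\frac{t_i+t_j}2\Bigr)-\frac{A_{\hat p}(t_i)+A_{\hat p}(t_j)}2\Bigr]\\
&\le\Bigl(\cosh\frac{i-j}{2\sqrt d}\Bigr)^{-d/8}\le\Bigl(\cosh\frac{i-j}2\Bigr)^{-1/8}.
\end{align*}
The last step follows from the product formula for $\cosh$ and $(1+a/d)^d\ge1+a$ for $a\ge0$. By Jensen's inequality,
\[
H(j\mid q,x_T)=\E\ln\sum_i\frac{\pi_i}{\pi_j}\le2\,\E\ln\sum_i\sqrt{\frac{\pi_i}{\pi_j}}
\le2\ln\sum_{i\in\mathbb Z}\Bigl(\cosh\frac i2\Bigr)^{-1/8},
\]
which is an absolute constant.
\end{proof}

\subsection{Complexity}

The offline weight changes only the initial counts. For the mixture, the next-symbol probability of every component is a linear combination of $\hat p_x$ and the current message count plus~$\frac12$. The same is then true of $Q_{\rm mix}$. Its two coefficients and the posterior weights can be updated in $O(K)$ operations. The total is $O(m+K)$ arithmetic operations per symbol, so the finer grid adds to the $O(m)$ cost of a KT coder and does not multiply it.

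\section{Numerical Examples}\label{sec:num}

The numbers in this section are evaluations of the formulas above. No corpus experiment is reported.

\emph{Binary sources.} For $p=(0.3,0.7)$, $q=(0.5,0.5)$, $n=4096$ and $\ell=50,200,1000$, Table~1 of~\cite{Reznik2026b} lists the numerically optimal weights $0.097$, $0.0264$, $0.0054$. The harmonic law gives $0.108$, $0.0295$, $0.0060$. Equation~\eqref{eq:law} gives $0.096$, $0.026$, $0.0054$.

\emph{Large alphabets.} Let $p=U$ and $\lambda=am$, with $m\to\infty$ and $\ell/m\to\infty$. Put $c(\alpha)=\ln\Gamma(\alpha)-\alpha\ln\alpha+\alpha$. By~\eqref{eq:PhiA} and Stirling's formula,
\[
\frac{F(\xi)}m+\frac12\ln m\ \longrightarrow\ aD+c(a+\hf),
\]
and~\eqref{eq:law} becomes $\ln(a+\frac12)-\psi(a+\frac12)=D$. Table~\ref{tab} compares the two laws in this limit. The \emph{loss} is the extra redundancy of the harmonic weight. The \emph{overestimate} is the amount by which $\frac d2\ln(n/\lambda_h)$ exceeds the minimax value of Theorem~\ref{thm:minimax}(b). At $D=1$ the harmonic weight has $a=\frac12$ and is worse than no training at all, by $(1-\frac12\ln2\pi)\,m\approx0.081\,m$ nats. The optimal weight still gains from training there.

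\begin{table}[ht]
\centering
\caption{Optimal and harmonic weighting for large alphabets, in nats.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$D$ & $\lambda^\circ/m$ & $\lambda_h/m$ & loss$/m$ & overestimate$/m$\\
\midrule
0.094 & 5.00 & 5.34 & 0.001 & 0.031\\
0.270 & 1.50 & 1.85 & 0.008 & 0.092\\
0.577 & 0.50 & 0.87 & 0.034 & 0.202\\
1.270 & 0 & 0.39 & 0.146 & 0.466\\
\bottomrule
\end{tabular}
\end{table}

\emph{Byte alphabets.} Take $m=256$ and $\ell=3\cdot10^6$, the scale of the experiments in~\cite{Reznik2026}. The two long-message bounds of Theorem~\ref{thm:minimax}(b) then differ by less than $0.3$ nats. The mixture has $131$ components, and~\eqref{eq:mix} keeps it within $5.4$ nats of the best weight in hindsight on every file.

\section{Conclusions}\label{sec:concl}

Scaling the training counts of a KT estimator is a minimax use of mismatched training data. The weighted code is an exact Bayes code at all finite lengths, and the populations that show this also supply the lower bounds against arbitrary codes. The best effective length obeys~\eqref{eq:law}, with the harmonic law as its small-mismatch limit. When the mismatch is unknown, a finite mixture over weights pays the least possible price, up to an absolute constant.

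The minimax results concern long messages and a bound on the mean mismatch. They do not determine the optimum when the message length is comparable to the effective training length, or when the bound is imposed on every pair. For $\bar D<d/\ell$ they cover the Jeffreys training marginal only. Arbitrary training sources in that range may need a different treatment of small counts, as they do for matched sources~\cite{BG2026}.

\end{document}
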